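# CONSISTENCY A POSTERIORI AND HIDDEN CONCAVITY

Claude

*Autonomous unpublished manuscript*

**0. Summary.** We characterize the models whose posterior distributions converge even when the model is wrong. The models consist of positive densities, satisfy a closure condition, and may be infinite-dimensional. The data may have any distribution equivalent to the model and at finite Kullback–Leibler divergence from it. Convergence holds for all such data, and all priors meeting a support and a summability condition, if and only if the geometric mean of any two densities of the model lies below a third. Under a compactness condition this forces a hidden concavity: any two parameter points are joined by a path along which all log-likelihoods are concave at once.

Further results concern continuous models that vanish at infinity. If such a model is smooth and regular, the property reduces to a pointwise differential inequality, and when it fails, one data distribution prevents convergence for every proper prior with a positive continuous density. When it holds, local conditions give consistency and large-deviation bounds, even for singular data and for improper priors that become proper. A question of Berk on the Cauchy location/scale family is answered.

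**1. Introduction.** Suppose that $X,X_1,X_2,\dots$ are independent observations from a distribution $F$ on $(\mathcal X,\mathcal B)$. They are analyzed with a family of densities $p_\theta=p(\cdot\,|\,\theta)$, $\theta\in\Theta$, relative to a $\sigma$-finite measure $\mu$, and with a prior $P$. The posterior is

$$\mathbf P_nA=\int_A\prod_{i=1}^np(X_i|\theta)\,dP\Big/\int_\Theta\prod_{i=1}^np(X_i|\theta)\,dP.\tag{1.1}$$

Nothing requires $F$ to belong to the family.

Berk (1966, 1970) gave conditions under which $\mathbf P_n$ concentrates where the expected log-likelihood $\lambda(\theta)$ is largest. The examples in the second paper behave in three different ways. For the normal family, convergence holds for every $F$ with finite positive variance. For the Cauchy location family, it is obtained if $\lambda$ has a unique maximum, and this depends on $F$. For the Cauchy location/scale family, the conditions could not be verified. Since $F$ is unknown, one would like to know which models behave like the first example.

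The answer is the following *midpoint condition*: for all $\theta_0,\theta_1\in\Theta$ there is a $\theta\in\Theta$ with

$$p_\theta\ \ge\ (p_{\theta_0}p_{\theta_1})^{1/2}\quad[\mu].\tag{1.2}$$

Exponential families with a convex natural parameter set satisfy it: normalize the geometric mean. Convex families satisfy it: take the arithmetic mean. So does any family whose log-likelihoods are concave along the geodesics of some geometry on $\Theta$.

An informal argument shows why (1.2) appears. If two points maximized $\lambda$, (1.2) would produce a better one. For the converse, let an opponent put weights on $\mathcal X$, let the statistician choose $\theta$, and let the payoff be the weighted mean of $\ln p_\theta-\frac12\ln(p_{\theta_0}p_{\theta_1})$. Against any given weights, one of $\theta_0,\theta_1$ earns at least zero. If best replies are always unique, randomizing should be unnecessary. A single $\theta$ should then earn at least zero against all weights, which is (1.2).

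Section 2 contains preliminaries. Section 3 proves the characterization for closed models, with no assumption of compactness or smoothness. Section 4 shows that, under a compactness condition, (1.2) produces paths along which every log-likelihood is concave. It also treats smooth models, for which (1.2) is necessary even when one ordinary prior is fixed in advance. Section 5 shows that in continuous models (1.2) replaces the global condition 4.5(d) of Berk (1970). Section 6 gives examples. In particular, the Student location/scale family satisfies (1.2) exactly when it has at least one degree of freedom, so the Cauchy family is the boundary case.

Later work on incorrect models gives sufficient conditions at a given $F$; see Kleijn and van der Vaart (2006), Shalizi (2009), De Blasi and Walker (2013), and Ramamoorthi, Sriram and Martin (2015). Convexity appears in this literature as a hypothesis. See Li (1999) for convex families, Csiszár and Matúš (2003) for log-convex families, Auderset, Mazza and Ruh (2005) for geodesic convexity, and Brunel (2026) for concave log-likelihoods.

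The converse direction descends from the Bunt–Motzkin theorem that a Euclidean set with unique nearest points is convex, and from the Hilbert space version of Asplund (1969), in which the nearest point is assumed continuous. Bauschke, Macklem and Wang (2011) survey finite-dimensional versions for Bregman distances, and Williamson and Cranko (2023) develop the related geometry of losses. For finite $\mathcal X$, the passage from uniqueness to (1.2) belongs to that tradition, and we claim no novelty for it. Our contributions are the characterization of posterior convergence for general models, the construction of concave paths, and their consequences.

1.1 *Definitions and assumptions.* (a) The $p_\theta$ are positive and distinct. $\Theta$ is separable in the metric $d(\theta,\eta)=\int|p_\theta-p_\eta|\,d\mu$ and carries its Borel sets, and $p$ is jointly measurable.

(b) The model is *closed* if, whenever $p_{\theta_k}\to g>0$ a.e., there is a $\theta$ with $g\le p_\theta$ a.e.

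(c) $E$ denotes expectation under $F$. For a positive function $p^*$, put $l(x|\theta)=\ln[p(x|\theta)p^*(x)]$ and $\lambda(\theta)=El(X|\theta)$. Let $l_n=n^{-1}\sum_1^nl(X_i|\cdot)$, $Z_n(A)=\int_Ae^{nl_n}dP$ and $Z_n=Z_n(\Theta)$. If $F$ has a positive density $f$, we take $p^*=1/f$ unless otherwise stated, so that $-\lambda$ is the Kullback–Leibler divergence.

(d) $F$ is *admissible* if it has a positive density and $\lambda^*=\sup_\Theta\lambda>-\infty$. Put $A_\delta=(\lambda\ge\lambda^*-\delta)$. In Berk's terminology, the $A_\delta$ form a *weak base* at $\theta^*$ if each neighborhood of $\theta^*$ contains one of them. Equivalently, every sequence with $\lambda(\theta_k)\to\lambda^*$ converges to $\theta^*$.

(e) A proper prior is *summable* if, for all $\varepsilon>0$ and $0<\alpha<1$, there is a countable Borel partition $\{B_j\}$ of $\Theta$ into sets of diameter at most $\varepsilon$ with $\sum(PB_j)^\alpha<\infty$. Every proper prior on a totally bounded model is summable.

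(f) The model is *continuous* if the following hold. $\mathcal X$ is a metric space whose nonempty open sets have positive measure. $\Theta$ is given as a locally compact separable metric space, and $p$ is jointly continuous. Finally, $p$ *vanishes at infinity*: every sequence in $\Theta$ without a cluster point has a subsequence along which $p_{\theta_k}\to0$ on a set of positive measure.

(g) Events $B_n$ are *exponentially bounded* if $FB_n\le c\rho^n$ for some $c$ and some $\rho<1$. A variable $Y$ is so called if $Ee^{t|Y|}<\infty$ for some $t>0$. A prime denotes transpose.

**2. Preliminaries.** We begin with a semicontinuity property.

LEMMA 2.1. *Let $F$ have a positive density. Then $\lambda$ is upper semicontinuous. If $p_{\theta_k}\to0$ on a set of positive measure, then $\lambda(\theta_k)\to-\infty$.*

PROOF. Put $r_k=p_{\theta_k}/f$, so that $Er_k=1$. Since $\ln r\le\ln(r\wedge M)+r/M$, Fatou's lemma gives

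$$\limsup\lambda(\theta_k)\le E\limsup\ln(r_k\wedge M)+1/M.$$

The second assertion is immediate. For the first, pass to an a.e. convergent subsequence and let $M\to\infty$. $\square$

Give the real measurable functions on $\mathcal X$ the topology of convergence in measure, relative to any finite measure equivalent to $\mu$. Let

$$D=\{u:\ u\le\ln p_\theta\text{ for some }\theta\},$$

and let $\bar D$ be its closure. Any function below a member of $\bar D$ is in $\bar D$. By Fatou's lemma, $\int e^ud\mu\le1$ for $u\in\bar D$. We shall use Mazur's lemma in this form: if $v_k\to v$ weakly in a Banach space, there are finite convex combinations of $\{v_j:j\ge k\}$ that converge to $v$ in norm as $k\to\infty$.

LEMMA 2.2. *Suppose the model is closed and $\frac12\ln(p_{\theta_0}p_{\theta_1})\in\bar D$ for all $\theta_0,\theta_1$. Then $D$ is closed and convex. In particular, the midpoint condition holds.*

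PROOF. The hypothesis makes $\bar D$ midpoint convex and hence convex. Fix $u\in\bar D$ and put $d\nu=e^ud\mu$. The set $\{v\ge0:u+v\in\bar D\}$ is nonempty, convex and closed in $L^2(\nu)$. It is bounded there, because $\int e^vd\nu\le1$. It is therefore weakly compact, and some member $v^*$ maximizes $\int v\,d\nu$. Then $u^*=u+v^*$ is a maximal element of $\bar D$.

Choose $\theta_k$ with $\liminf\ln p_{\theta_k}\ge u^*$ a.e., and put $v_k=(\ln p_{\theta_k}-u^*)\wedge1$. Then $u^*+v_k\in D$ and $v_k^-\to0$ a.e. Along a subsequence, $v_k^+$ has a weak limit $w\ge0$ in $L^2(\nu)$. Take Mazur combinations of the $v_k^+$ that converge to $w$. The same combinations of the $v_k^-$ tend to zero a.e., so $u^*+w\in\bar D$.

By maximality $w=0$, and so $\int v_k^+d\nu\to0$. Along a further subsequence, $p_{\theta_k}\to e^{u^*}$ a.e. Since the model is closed, $u\le u^*\le\ln p_\theta$ for some $\theta$. $\square$

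LEMMA 2.3. *A continuous model is closed, and its topology is that of $d$. The set $\{\theta:p_\theta\ge g\}$ is compact for every positive $g$. For admissible $F$, all the $A_\delta$ are compact, and they form a weak base if and only if $\lambda$ has a unique maximizer.*

PROOF. A sequence has a cluster point if $\liminf p_{\theta_k}>0$ a.e. By Lemma 2.1, it also has one if $\lambda(\theta_k)$ is bounded below. If $\theta_k\to\theta$, then $p_{\theta_k}\to p_\theta$ pointwise, and in $L^1$ by Scheffé's theorem. The assertions follow by passing to subsequences and using upper semicontinuity. $\square$

In a continuous model, (1.2) holds at every $x$ as soon as it holds a.e.

**3. Weak convergence for every admissible $F$.** The following is the general characterization.

THEOREM 3.1. *For a closed model, the following are equivalent.*

(i) *For every admissible $F$, and every summable prior with $PA_\delta>0$ for all $\delta>0$, $\mathbf P_n$ converges weakly a.s. to a degenerate distribution.*

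(ii) *For every admissible $F$, the $A_\delta$ form a weak base at some point $\theta_F$.*

(iii) *The midpoint condition holds.*

*The limit in* (i) *is then the point mass at $\theta_F$.*

REMARK. The condition $PA_\delta>0$ is the usual Kullback–Leibler support condition. Summability conditions were introduced by Walker (2004) and used for incorrect models by De Blasi and Walker (2013). The estimate (3.2) below uses their method.

We first prove two lemmas. The first rests on the idea that uniqueness of best replies can replace convexity in a minimax theorem; see Ricceri (2017) for results of that kind.

LEMMA 3.2. *Let $F_0$ have a positive density $f_0$ and finite divergence from $p_{\theta_0}$ and $p_{\theta_1}$. Suppose the $A_\delta$ form a weak base for every $F$ such that $\ln(dF/dF_0)$ is bounded. Then $u=\frac12\ln(p_{\theta_0}p_{\theta_1})$ lies in $\bar D$.*

PROOF. Write $E_0$ for expectation under $F_0$, and put $h_\theta=\ln p_\theta-u$. For all $\theta$,

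$$E_0h_\theta^+\le E_0(p_\theta/f_0)+E_0|u-\ln f_0|=c<\infty,$$

where $c$ does not depend on $\theta$. Fix $M>1$. On $W=\{w\in L^\infty(F_0):1\le w\le M\}$ define

$$L(w,\theta)=E_0\,wh_\theta,\qquad\Phi(w)=\sup_\theta L(w,\theta).$$

Since $h_{\theta_0}=-h_{\theta_1}$, we have $0\le\Phi\le Mc$. Only those $\theta$ with integrable $h_\theta$ contribute to the supremum. Thus $\Phi$ is weak\* lower semicontinuous, and it attains its minimum on the weak\* compact set $W$ at some $w^*$.

Up to a positive factor and a finite additive constant, $L(w,\cdot)$ is the function $\lambda$ for the distribution with density proportional to $wf_0$. It is therefore upper semicontinuous. By hypothesis, all maximizing sequences for $L(w^*,\cdot)$ converge to one point $\theta^*$.

Fix $w\in W$. For $0<t<1$, choose $\eta_t$ within $t^2$ of the supremum that defines $\Phi((1-t)w^*+tw)$. Then

$$(1-t)L(w^*,\eta_t)+tL(w,\eta_t)\ge\Phi(w^*)-t^2.$$

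Since $L(w,\eta_t)\le Mc$, this shows that $L(w^*,\eta_t)\to\Phi(w^*)$ as $t\downarrow0$. Hence $\eta_t\to\theta^*$. Since $L(w^*,\eta_t)\le\Phi(w^*)$, it also shows that $L(w,\eta_t)\ge\Phi(w^*)-t\ge-t$. By upper semicontinuity, $L(w,\theta^*)\ge0$.

The point $\theta^*$ does not depend on $w$. Take $w=M$ where $h_{\theta^*}<0$ and $w=1$ elsewhere. This gives $E_0h_{\theta^*}^-\le c/M$. So $u\wedge\ln p_{\theta^*}$, a member of $D$, is within $c/M$ of $u$ in $L^1(F_0)$. Let $M\to\infty$. $\square$

LEMMA 3.3. *Let $D$ be closed and convex, and let $F$ be admissible. Then $\lambda$ has a unique maximizer $\theta_F$. Moreover, if $r_k=p_{\theta_k}/f$, $\alpha_k\downarrow0$ and*

$$\liminf\ \alpha_k^{-1}\ln Er_k^{\alpha_k}\ge\lambda^*,\tag{3.1}$$

*then $\theta_k\to\theta_F$.*

PROOF. Suppose $\theta_0$ and $\theta_1$ are maximizers, and take $\theta$ as in (1.2). Since $\lambda(\theta)\le\lambda^*$, equality holds a.e. in (1.2). Then $\int(p_{\theta_0}p_{\theta_1})^{1/2}d\mu=1$, so $\theta_0=\theta_1$. By Jensen's inequality, every maximizing sequence satisfies (3.1). It thus suffices to show that a sequence satisfying (3.1) has a subsequence converging to a maximizer. We pass to subsequences without changing notation.

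As $Er_k=1$, we may suppose that $r_k$ converges in law to some $R\ge0$ with $ER\le1$. For fixed $0<\alpha<1$, the $r_k^\alpha$ are uniformly integrable. Monotonicity of power means and (3.1) give $(ER^\alpha)^{1/\alpha}\ge e^{\lambda^*}$. Letting $\alpha\downarrow0$, we get $E\ln R\ge\lambda^*$. In particular, $R>0$ and $\ln R$ is integrable.

Put $y_k=\max(\ln r_k,-c_k)$, where $c_k\to\infty$ so slowly that $Ey_k^-\to E(\ln R)^-$. Then $y_k$ converges in law to $\ln R$, and the $y_k^-$ are uniformly integrable. So are the $y_k^+$, since $Ee^{y_k}\le1+e^{-c_k}$. By the Dunford–Pettis theorem we may suppose that $y_k\to y$ weakly in $L^1(F)$, and then $Ey=E\ln R\ge\lambda^*$. We may also suppose that $\sum F(y_k\ne\ln r_k)<\infty$.

Take Mazur combinations of the $y_k$ that converge to $y$. By the Borel–Cantelli lemma, the same combinations of the $\ln r_k$ converge to $y$ in measure. Hence $y+\ln f\in D$; that is, $y\le\ln(p_\theta/f)$ for some $\theta$. Comparing expectations shows that $\lambda(\theta)=\lambda^*$ and $e^y=p_\theta/f$.

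Finally, let $\Delta_k=e^{y_k}-e^y-e^y(y_k-y)\ge0$. Weak convergence gives

$$\limsup_kE[\Delta_k;\,y\le M]\le1-E[e^y;\,y\le M].$$

The left side increases with $M$, while the right side decreases to zero. So the left side is zero for every $M$. It follows that $y_k\to y$ in measure, and hence that $p_{\theta_k}\to p_\theta$ in measure. By Scheffé's theorem, $\theta_k\to\theta$. $\square$

PROOF OF THEOREM. (ii)$\Rightarrow$(iii). Apply Lemma 3.2 with $f_0$ proportional to $p_{\theta_0}\wedge p_{\theta_1}$, and then Lemma 2.2.

(iii)$\Rightarrow$(i). By Lemma 2.2, Lemma 3.3 applies. Let $U$ be an open neighborhood of $\theta_F$. There are $0<\alpha<1$ and $\gamma>0$ such that

$$E(p_\theta/f)^\alpha\le e^{\alpha(\lambda^*-4\gamma)}\quad\text{for all }\theta\notin U,$$

for otherwise a sequence outside $U$ would satisfy (3.1). Choose $\varepsilon>0$ with $e^{\alpha(\lambda^*-4\gamma)}+\varepsilon^\alpha\le e^{\alpha(\lambda^*-3\gamma)}$, and take a partition as in 1.1(e).

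Let $B=B_j-U$ have positive prior mass, and fix $\theta\in B$. Any mixture $q$ of densities from $B$ has $\int|q-p_\theta|\,d\mu\le\varepsilon$. Therefore

$$E(q/f)^\alpha\le E(p_\theta/f)^\alpha+E(|q-p_\theta|/f)^\alpha\le e^{\alpha(\lambda^*-3\gamma)}.$$

Given $X_1,\dots,X_n$, the ratio $Z_{n+1}(B)/Z_n(B)$ equals $(q/f)(X_{n+1})$ for such a mixture. Iterating, and summing over the partition, we get

$$EZ_n(U^c)^\alpha\le e^{n\alpha(\lambda^*-3\gamma)}\sum_j(PB_j)^\alpha.\tag{3.2}$$

By Markov's inequality and the Borel–Cantelli lemma, $Z_n(U^c)\le e^{n(\lambda^*-2\gamma)}$ eventually, a.s.

For the denominator, put $A=A_{\gamma/2}$. Jensen's inequality gives $\ln Z_n\ge\ln PA+n\int_Al_n\,dP/PA$. By the strong law, $Z_n\ge e^{n(\lambda^*-\gamma)}$ eventually, a.s. Thus $\mathbf P_nU\to1$ a.s. Let $U$ run through a countable base at $\theta_F$.

(i)$\Rightarrow$(ii). Suppose first that $\lambda$ has two maximizers, and give each prior mass $\frac12$. The posterior log odds form a nondegenerate random walk with mean zero. Such a walk has upper limit $+\infty$ and lower limit $-\infty$, so (i) fails.

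Suppose next that there is at most one maximizer and that (ii) fails. By Lemma 2.1, some maximizing sequence $\theta_k$ has no cluster point. We may take its terms distinct, with $-\infty<\lambda(\theta_k)<\lambda^*$. The prior $P\{\theta_k\}=2^{-k}$ is summable and charges every $A_\delta$. For each $k$, some $\theta_j$ has a larger value of $\lambda$, so $\mathbf P_n\{\theta_k\}\to0$ a.s. Every point of $\Theta$ has a neighborhood containing only finitely many $\theta_k$. Hence (i) fails again. $\square$

**4. Concave paths and smooth models.** Call a continuous map $t\mapsto\theta_t$ of $[0,1]$ into $\Theta$ a *concave path* if

$$\ln p_{\theta_{(1-a)s+at}}\ge(1-a)\ln p_{\theta_s}+a\ln p_{\theta_t}\quad[\mu]$$

for all $s,t,a\in[0,1]$. In a continuous model this says that the log-likelihood of every sample is a concave function of $t$.

Repeated use of (1.2) need not produce such a path. Once the quarter points have been inserted, concavity may fail at the midpoint. The points must be chosen simultaneously, and we do this by a fixed point version of Birkhoff's midpoint construction of geodesics.

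THEOREM 4.1. *Suppose $\{\theta:p_\theta\ge g\}$ is compact for every positive $g$, as it is in continuous models and in compact models. Then the midpoint condition holds if and only if every two points of $\Theta$ are joined by a concave path.*

PROOF. A concave path gives (1.2) at $t=\frac12$. Conversely, assume the midpoint condition and fix $\theta_0,\theta_1$. Put $g=p_{\theta_0}\wedge p_{\theta_1}$, $d\nu=g\,d\mu$ and

$$C=\{\ln(p_\theta/g):p_\theta\ge g\}.$$

For $p,q\ge g$ we have $g|\ln p-\ln q|\le|p-q|$. So $C$ is compact in $L^1(\nu)$, and so is its closed convex hull $H$. We record three facts.

First, $0\le\int v\,d\nu\le1$ for $v\in C$. Second, $C$ does not contain the average of two distinct members, because $\int e^vd\nu=1$ on $C$. Third, every $u\in H$ lies below a member of $C$. Indeed, the integrable functions with this last property form a set that contains $C$, is closed by compactness, and is midpoint convex by (1.2).

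For $k\ge1$ and $u,v\in H$, let

$$J_k(u,v)=\int[v-k(u-v)^+]\,d\nu.$$

This is jointly continuous, and it is concave and strictly increasing in $v$. For fixed $u$, its maximizers over $H$ form a nonempty convex set, which lies in $C$ by the third fact. By the second fact there is only one maximizer, $T_k(u)$. Uniqueness and compactness make $T_k:H\to C$ continuous. Comparison with a member of $C$ above $u$ gives $J_k(u,T_k(u))\ge0$. Hence

$$\int(u-T_k(u))^+d\nu\le1/k.\tag{4.1}$$

Fix $N\ge2$, and let $v_0,v_N\in C$ correspond to $\theta_0,\theta_1$. By Schauder's theorem, a continuous map of the compact convex set $H^{N-1}$ into itself has a fixed point. So there are $v_1,\dots,v_{N-1}\in C$ with

$$v_i=T_k\big(\tfrac12(v_{i-1}+v_{i+1})\big),\qquad0<i<N.$$

Let $k\to\infty$ along a subsequence on which all of these converge. By (4.1), the limits are members of $C$ with $2v_i\ge v_{i-1}+v_{i+1}$ a.e. Thus $i/N\mapsto v_i(x)$ is concave on the grid for a.e. $x$.

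Now take $N=2^j$ and use a diagonal argument in $C$. We obtain $u_t\in C$ for each dyadic $t$, with the prescribed endpoints, such that $t\mapsto u_t(x)$ is concave on the dyadics for a.e. $x$. Each such function extends to a concave function that is continuous on $(0,1)$. The new $u_t$ are a.e. limits of members of the compact set $C$, so they belong to $C$.

Let $\theta_t$ correspond to $u_t$. By Scheffé's theorem, $\theta_t$ is continuous on $(0,1)$. Also $p_{\theta_t}\ge p_{\theta_0}^{1-t}p_{\theta_1}^t$, so

$$d(\theta_t,\theta_0)=2\int(p_{\theta_0}-p_{\theta_t})^+d\mu\to0\quad\text{as }t\downarrow0.$$

The same argument applies at $t=1$. $\square$

COROLLARY 4.2. *Suppose a continuous model has property* (i) *of Theorem 3.1. Then, for every sample, every local maximum of the likelihood is global. If $\Theta$ is an interval, each nondegenerate compact subinterval can be reparametrized so that all the log-likelihoods are concave.*

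PROOF. For the first assertion, join a local maximum to any other point by a concave path. For the second, it suffices to show that a concave path with distinct endpoints is one-to-one. Suppose $\theta_s=\theta_t$ with $s<t$. The densities in between lie above $p_{\theta_s}$, so they equal it. A concave function that is constant on an interval is maximal there. Hence $p_{\theta_s}$ lies above both endpoint densities and equals both, a contradiction. $\square$

For smooth models the midpoint condition can be checked by differentiation.

ASSUMPTIONS 4.3. (a) The model is continuous, and $\Theta$ is a connected open subset of $R^m$. (b) The gradient $\dot l$ and Hessian $\ddot l$ of $l$ in $\theta$ exist and are jointly continuous. (c) Under $p_\theta$, $\dot l(X|\theta)$ has mean zero and a finite nonsingular covariance matrix $I(\theta)$, and $\ddot l(X|\theta)$ has mean $-I(\theta)$.

We call such a model *smooth*. We shall need a class of data distributions with enough moments. Fix $\eta\in\Theta$ and compact sets $K_j$ whose interiors increase to $\Theta$. Put

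$$h_j(x)=\sup_{\theta\in K_j}\big(|l(x|\theta)-l(x|\eta)|+|\dot l(x|\theta)|+|\ddot l(x|\theta)|\big)^2.$$

By the Borel–Cantelli lemma, there are $c_j>0$ such that $h=\sum c_jh_j<\infty$ a.e. Let $F_0$ have density proportional to $p_\eta e^{-h}$. Let $\mathcal F$ consist of the $F$ for which $\ln(dF/dF_0)$ is bounded.

For $F\in\mathcal F$, every $h_j$ is integrable. Thus $\lambda$ is finite and twice continuously differentiable under the expectation. Lemmas 2.3, 3.2 and 2.2 give:

$$\text{if }\lambda\text{ has a unique maximizer for each }F\in\mathcal F,\text{ the midpoint condition holds.}\tag{4.2}$$

THEOREM 4.4. *A smooth model satisfies the midpoint condition if and only if, for every $\theta\in\Theta$ and $v\in R^m$, there is a $b\in R^m$ such that*

$$v'\ddot l(x|\theta)v+b'\dot l(x|\theta)\le0\quad\text{for all }x.\tag{4.3}$$

PROOF. Assume the midpoint condition. For small $t>0$, let $\theta+b_t$ satisfy (1.2) for the pair $\theta\pm tv$. The right side of (1.2) tends to $p_\theta$ as $t\downarrow0$. Hence $d(\theta+b_t,\theta)\to0$, and $b_t\to0$ by Lemma 2.3. For each $x$, Taylor's formula gives

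$$b_t'\dot l+O(|b_t|^2)\ge\tfrac12t^2v'\ddot lv+o(t^2).$$

If $|b_t|/t^2$ were unbounded as $t\downarrow0$, some unit vector $e$ would satisfy $e'\dot l\ge0$ for all $x$. This contradicts 4.3(c). So $-2b_t/t^2$ has a limit point $b$, and this $b$ satisfies (4.3).

Conversely, assume (4.3) and let $F\in\mathcal F$. For $v\ne0$, the left side of (4.3) has mean $-v'I(\theta)v<0$ under $p_\theta$. It is therefore negative on a set of positive measure. At any stationary point of $\lambda$, then,

$$v'\ddot\lambda v=E[v'\ddot lv+b'\dot l]<0.$$

Uniqueness now follows as in Mäkeläinen, Schmidt and Styan (1981). The stationary points are isolated and the $A_\delta$ are compact, so each trajectory of the ascending gradient flow converges to a stationary point. Every stationary point is attracting, so the basins form a partition of $\Theta$ into open sets. As $\Theta$ is connected, there is only one. Apply (4.2). $\square$

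The priors used to prove necessity in Theorem 3.1 were discrete. In smooth models the failure also occurs for the priors ordinarily used.

THEOREM 4.5. *Suppose a smooth model violates the midpoint condition. Then there is an $F\in\mathcal F$ such that, for every proper prior with a positive continuous Lebesgue density, $\mathbf P_n$ a.s. has no weak limit. Nor does it converge weakly in probability.*

PROOF. By (4.2) and Lemma 2.3, some $F\in\mathcal F$ has at least two maximizers. Convergence of $\mathbf P_n$ is a symmetric event, so by the Hewitt–Savage law the second assertion implies the first. Suppose then that $\mathbf P_n\to\pi$ weakly in probability. A subsequence converges a.s., so the same law shows that $\pi$ is nonrandom.

We first show that $\pi$ is degenerate. Write $q_x=p(x|\cdot)$, and let $\varphi,\psi$ be continuous functions on $\Theta$ with compact support. By Bayes' formula,

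$$\mathbf P_{n+1}(\varphi)\,\mathbf P_n(\psi q_{X_{n+1}})=\mathbf P_{n+1}(\psi)\,\mathbf P_n(\varphi q_{X_{n+1}}).$$

Since $X_{n+1}$ is independent of $\mathbf P_n$, passing to the limit gives $\pi(\varphi)\pi(\psi q_x)=\pi(\psi)\pi(\varphi q_x)$ for a.e. $x$. By continuity this holds for all $x$. Concentrating $\varphi$ and $\psi$ at two points of the support of $\pi$ shows that those points have the same density. Thus $\pi$ is the point mass at some $\theta_0$.

Choose a maximizer $\theta_1\ne\theta_0$ and take $p^*=1/p_{\theta_1}$. Then $\lambda\le0$ and $l(\cdot|\theta_1)=0$. The ball of radius $1/n$ about $\theta_1$ has prior mass at least $cn^{-m}$. For a suitable fixed $j$ and large $n$, on this ball $|nl_n|\le n^{-1}\sum_1^nh_j(X_i)^{1/2}$. Hence $\ln Z_n\ge-O(\ln n)$ a.s.

Put $G_n=n^{1/2}(l_n-\lambda)$. Since $p_{\theta_0}/p_{\theta_1}$ is not constant, $G_n(\theta_0)$ has a nondegenerate normal limit. So $F(G_n(\theta_0)<-2)\to\beta>0$. On a closed ball about $\theta_0$, $l$ is Lipschitz in $\theta$ with a square-integrable constant. Such a class is Donsker (van der Vaart (1998), Example 19.7), and therefore asymptotically equicontinuous. For a small enough ball $U$ about $\theta_0$,

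$$\limsup F\big(\sup\nolimits_U|G_n-G_n(\theta_0)|>1\big)<\beta/2.$$

For large $n$, with probability at least $\beta/2$, we then have $nl_n\le n^{1/2}G_n\le-n^{1/2}$ throughout $U$. On this event, $\mathbf P_nU\le\exp\{-n^{1/2}+O(\ln n)\}$. This contradicts $\mathbf P_nU\to1$ in probability. $\square$

**5. Large deviations.** In this section $F$ is any distribution on $\mathcal X$. It may be singular, and the prior may be improper. Condition 4.5(d) of Berk (1970) asks, for each $\delta>0$, for an integer $s$ and a compact $K$ with

$$E\sup\nolimits_{K^c}l_s<\lambda^*-\delta,\tag{5.1}$$

the supremum being essential with respect to $P$. His Theorem 5.3 also imposes moment conditions on the time at which $P$ becomes proper and on the normalizing constant at that time. Under the midpoint condition none of these is needed.

THEOREM 5.1. *Let the model be continuous and satisfy the midpoint condition. Fix $\theta^*$ and take $p^*=1/p_{\theta^*}$. Suppose that, for some compact neighborhood $V$ of $\theta^*$,*

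(i) *$Y=\sup_V|l(X|\cdot)|$ is integrable;*

(ii) *$\lambda<0$ on $V-\{\theta^*\}$.*

*Let $P$ be $\sigma$-finite and charge every neighborhood of $\theta^*$, and suppose $F(Z_s<\infty)>0$ for some $s\ge0$. Then for each open neighborhood $U$ of $\theta^*$ there is a $\gamma>0$ such that a.s. only finitely many of the events*

$$\big(Z_n=\infty\ \text{ or }\ \mathbf P_nU^c>e^{-n\gamma}\big)\tag{5.2}$$

*occur. If $Y$ is exponentially bounded, so are these events.*

PROOF. We may assume $\bar U\subset V$. By (i), $\lambda$ is continuous on $V$, so $\lambda\le-4\gamma$ on $\partial U$ for some $\gamma>0$. For a finite set $I$ of indices, let $l_I$ be the average of $l(X_i|\cdot)$ over $I$. Let $\Omega(I)$ be the event $\sup_V|l_I-\lambda|\le\gamma$.

By dominated convergence, $V$ is covered by finitely many relatively open sets on each of which $E[\sup l-\inf l]<\gamma/2$. Apply the strong law to these suprema and infima. It follows that $\Omega(\{1,\dots,n\})$ occurs for all large $n$, a.s. If $Y$ is exponentially bounded, Chernoff's bound gives $F(\Omega(I)^c)\le c\rho^{|I|}$ with $\rho<1$.

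We now apply the usual argument for concave criterion functions (Hjort and Pollard (1993)) along the paths of Theorem 4.1. Let $\theta\notin U$. A concave path from $\theta^*$ to $\theta$ meets $\partial U$ at some time $t\in(0,1]$. Since $l_I(\theta^*)=0$, on $\Omega(I)$ we have

$$l_I(\theta)\le t^{-1}l_I(\theta_t)\le-3\gamma.\tag{5.3}$$

On the same event $l_I\le\gamma$ on $U$.

Suppose $s\ge1$, and choose $M$ with $F(Z_s\le M)=\beta>0$. Divide the indices into consecutive blocks of length $s$. Call a block $B$ good if $\int e^{sl_B}dP\le M$. Put $N=\{1,\dots,n\}$. If $N$ contains a good block $B$ and $\Omega(N-B)$ occurs, then $Z_n<\infty$, and (5.3) gives

$$Z_n(U^c)\le Me^{-3\gamma(n-s)}.$$

Choose $W\subset U$ with $0<PW<\infty$ and $\lambda\ge-\gamma/2$ on $W$. On $\Omega(N)$ we have $Z_n\ge e^{-3n\gamma/2}PW$. For large $n$, these bounds together exclude (5.2).

There is a.s. a good block. For each of the countably many blocks $B$, $\Omega(N-B)$ a.s. occurs for all large $n$. This proves the first assertion. If $Y$ is exponentially bounded, the probability of (5.2) is, for large $n$, at most

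$$(1-\beta)^{[n/s]}+(n+1)c\rho^{n-s}.$$

If $s=0$, use the same argument with $B$ empty and $M=P\Theta$. $\square$

COROLLARY 5.2. *Fix a smooth model and a proper prior with a positive continuous Lebesgue density. Consider the admissible $F$ for which $E\sup_K|l(X|\cdot)|<\infty$ for every compact $K$. Then $\mathbf P_n$ converges weakly a.s. for all of them if and only if every two points of $\Theta$ are joined by a concave path.*

PROOF. By Theorem 4.1, the paths exist exactly when the midpoint condition holds. If it holds, Lemma 3.3 gives (ii) of Theorem 5.1 at $\theta^*=\theta_F$. If it fails, Theorem 4.5 applies, and the members of $\mathcal F$ are of the kind considered. $\square$

**6. Examples.** Below, $q$ is a positive continuously differentiable density on $R$ with $|y|q(y)\to0$ as $|y|\to\infty$. The families in I–III are then continuous models. To see that they vanish at infinity, note that $\sigma^{-1}q(r/\sigma)\to0$ if $\sigma\to\infty$. The same holds if $|r|/\sigma\to\infty$ with $|r|$ bounded away from zero.

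I. *Location.* Let $p(x|\theta)=q(x-\theta)$ be smooth, and write $q=e^{-\kappa}$. By Theorem 4.4, the midpoint condition holds exactly when $\ddot\kappa\ge b\dot\kappa$ on $R$ for some constant $b$.

If $q$ is symmetric, the inequality then holds for $-b$ too, so the condition is log-concavity. The Cauchy location family therefore falls under Theorem 4.5. Compare Freedman and Diaconis (1982) on $M$-estimators.

Without symmetry, log-concavity is not necessary. Take $\kappa(x)=2\operatorname{arsinh}x+e^{-x}$. Then

$$\ddot\kappa+\dot\kappa=2(1+x^2)^{-1/2}\big[1-x/(1+x^2)\big]>0,$$

although the right tail of $q$ is of order $x^{-2}$.

II. *Location and scale.* Let $p(x|\xi,\sigma)=\sigma^{-1}q((x-\xi)/\sigma)$, with $q$ symmetric and unimodal. Apply (1.2) to $(0,1)$ and $(a,1)$, where $a>0$. The dominating density is at least $[q(0)q(a)]^{1/2}$ at $0$ and at $a$, and hence between them. So the midpoint condition requires

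$$q(a)\le1/[q(0)a^2].\tag{6.1}$$

No tail of larger order than the Cauchy tail is possible.

Now let $q(x)=c(1+x^2)^{-(\nu+1)/2}$. By (6.1), the condition fails for $\nu<1$. For $\nu\ge1$ we use a known matrix representation; see Kent and Tyler (1991) and Auderset, Mazza and Ruh (2005), and Copas (1975) for unimodality of the Cauchy likelihood. Put $z=(x,1)'$, $e=(1,0)'$ and

$$S=\sigma^{-1}\begin{pmatrix}1&-\xi\\-\xi&\xi^2+\sigma^2\end{pmatrix}.$$

Then $S$ ranges over the positive definite matrices of determinant one, and

$$p(x|\theta)=c\,(e'Se)^{-(\nu-1)/2}(z'Sz)^{-(\nu+1)/2}.$$

Write two distinct such matrices as $S_0=C'C$ and $S_1=C'\operatorname{diag}(a^2,a^{-2})C$ with $a>1$. Put $S=C'\operatorname{diag}(a,a^{-1})C$. By the Cauchy–Schwarz inequality, $(u'Su)^2\le(u'S_0u)(u'S_1u)$, with equality only on two lines through the origin. This proves (1.2).

Suppose every atom of $F$ has mass less than $\nu/(\nu+1)$. We verify the hypotheses of Theorem 5.1. Represent lines through the origin by unit vectors, and let $\chi$ be the sine of the angle between two lines; this is a metric. Let $H$ give weight $(\nu+1)/2\nu$ to the law of the line through $(X,1)'$, and the remaining weight to the line through $e$. With $p^*=1/q$,

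$$\lambda=-\nu\int\ln(u'Su)\,dH(u).$$

If $S$ has eigenvalues $\exp(\pm\tau)$, $\tau\ge0$, and $v$ is an eigenvector for the smaller one, then

$$\ln(u'Su)\ge\max\{-\tau,\ \tau+2\ln\chi(u,v)\}.\tag{6.2}$$

All atoms of $H$ are smaller than $\frac12$. By compactness, there are $0<\varepsilon<1$ and $\beta<\frac12$ such that every $\chi$-ball of radius $\varepsilon$ has mass at most $\beta$. By (6.2), $-\lambda/\nu\ge(1-2\beta)\tau+2\ln\varepsilon$, so $\lambda$ attains its maximum. The maximizer is unique, because $H$ is not carried by two lines. Finally, $Y$ is bounded.

Thus the events (5.2) are exponentially bounded, with no moment or absolute continuity condition on $F$. This holds for every proper prior with full support. It also holds for $dP=d\xi\,d\sigma/\sigma$, since the substitution $t_i=(x_i-\xi)/\sigma$ gives $\int p(x_1|\theta)p(x_2|\theta)\,dP\le1/|x_1-x_2|$.

Berk (1970) asked whether (5.1) can be verified for the Cauchy family ($\nu=1$) with some $s\ge3$. For a prior with full support the answer depends on $F$. Given three observations, let $r$ be the least $\chi$-distance between their lines. At most one of these lines is at distance less than $r/2$ from $v$, so (6.2) gives

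$$3l_3\le-\tau+4\ln(2/r).$$

Hence $s=3$ works whenever

$$E\ln\frac{(1+X_1^2)(1+X_2^2)}{(X_1-X_2)^2}<\infty.$$

If $F$ has an atom, however small, no $s$ works. With positive probability all $s$ observations coincide, and then the supremum in (5.1) is infinite. The posterior nevertheless converges when the atoms are smaller than $\frac12$, as shown above.

III. *Regression.* Let $x=(z,y)$, and let $\mu$ be the product of a distribution with support $R$ and Lebesgue measure. Take $p(x|a,b,\sigma)=\sigma^{-1}q((y-a-bz)/\sigma)$. The midpoint condition holds if and only if $q$ is log-concave.

If $q$ is log-concave, $l$ is concave in $(a/\sigma,b/\sigma,1/\sigma)$, as is well known. Conversely, let $(a,b,\sigma)$ satisfy (1.2) for the pair $(0,\pm1,1)$. At $z=0$ both sides are densities in $y$, so they agree, and $a=0$, $\sigma=1$. Thus

$$2\ln q(y-bz)\ge\ln q(y-z)+\ln q(y+z),$$

with equality at $z=0$. Differentiating in $z$ there gives $b=0$, and the inequality becomes log-concavity. So Student errors with $\nu\ge1$ have the property of Theorem 3.1 in a location/scale model, but lose it when such a covariate is added.

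IV. *Mixtures.* Let $\phi$ be the standard normal density, and consider mixtures of its translates. The family of all such mixtures is closed, and so is the family with at most $k$ components. In each case, take a vague limit of the mixing measures and renormalize it. The first family is convex, so it has the properties in Theorem 3.1.

The second family does not, for any $k\ge2$. Let $p_{\theta_0}$ have equal weights at $0,L,\dots,(k-1)L$, and let $p_{\theta_1}$ have equal weights at $L,\dots,kL$. Suppose a finite mixture dominates their geometric mean. Comparing tails, it has a component centered at or below $L/2$, and one at or above $(k-\frac12)L$. Its density is at least $\phi(0)/k$ at $jL$ for $0<j<k$, so it has a component within $(2\ln k)^{1/2}$ of each of these points. If $L>2(2\ln k)^{1/2}$, it needs at least $k+1$ components.
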